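# What Does an Anti-Concentrated Bonus Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-concentrated confidence bounds (ACB) replace the elliptical bonus by the largest absolute prediction of $M$ regressors fit to noise. An agent that follows the exact bonus alone converges to the G-optimal experimental design. We ask which design an agent produces when it follows the re-randomized ACB bonus alone. With $A=e^{o(d)}$ actions in dimension $d$, its largest prediction variance exceeds the optimum by a worst-case factor of exactly
$$(1+o(1))\,\frac{\log (AM)}{\log (dM\log A)}.$$
Thus one regressor comes within a constant factor of the optimal design for polynomially many actions, and a polylogarithmic ensemble is no better to first order. No algorithm making polynomially many linear optimization calls improves on one regressor by more than a constant. Unlike the design generated by the exact bonus, however, the ACB design need not converge, for any finite $M$. The analysis also removes the $\sqrt{\log A}$ factor from the expected regret of ACB with polynomially many fixed actions.

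## 1 Introduction

Exploration bonuses are often evaluated by switching off the reward and measuring how much of the environment the agent covers. For the elliptical bonus of LinUCB, the outcome is classical. Repeatedly playing the most uncertain action is Wynn's algorithm, and it converges to the design that minimizes the largest prediction variance (Wynn, 1970).

Ash et al. (2022) proposed ACB as a scalable substitute for this bonus. Many of their experiments use intrinsic reward only, including the ablation in which larger ensembles explore better. Their theory concerns regret. It shows that with logarithmically many regressors, the bonus of the optimal action is unlikely ever to be too small, and no bonus is much too large.

This leaves open what the bonus does by itself. Its errors do not average out, because the agent selects on them: a large family of well-explored actions gets many chances to receive a high score, while an isolated, poorly explored action gets few. We determine how much coverage this costs in the linear setting, and how much of it an ensemble recovers.

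### 1.1 Our contributions

Our main result is the worst-case coverage of reward-free ACB, with its leading constant (Theorem 2). For $A=d^{a}$ actions and $M=d^{m}$ regressors, the loss relative to the optimal design tends to $(a+m)/(1+m)$. For unrestricted action sets and one regressor, it is $(1+o(1))\,d/(4\log d)$. The upper bound holds in finite time, after $\tilde O(d)$ rounds when $A$ is polynomial and $M$ is polylogarithmic (Theorem 3). Its order is optimal among algorithms that access the actions by linear optimization (Proposition 4).

The dimension appears in the denominator for a simple reason. A neglected action only needs to be played in about one round out of $d$, so its bonus only needs to be large that often. Waiting $d$ rounds has the same effect as multiplying the ensemble size by $d$.

We then show that this guarantee holds although the design may never settle. For every $M$, there is a finite action set on which ACB imitates fictitious play in rock–paper–scissors and fails to converge (Theorem 5). Finally, we restore the rewards and sharpen the regret bound of ACB (Theorem 6).

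### 1.2 Related work

**Randomized exploration.** The standard analyses require optimism with at least constant probability in each round, and lose a factor of $\sqrt{\min\{\log A,d\}}$ in regret (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). Applied to coverage, the bounds of Ash et al. give a loss of $O(\log(AT/\delta)\log T)$ with $M\approx\log(T/\delta)$. Kitamura et al. (2026) study the regret of absolute perturbations, which is essentially the case $M=1$. Abeille et al. (2025) avoid optimism on smooth, strongly convex action sets.

The closest technique is due to Gopalan (2026). He obtains $O(d\sqrt T)$ regret for a staged variant of Thompson sampling, using an expected Gaussian maximum as a potential and bounding its decrease under rank-one updates. We use a potential of the same kind. Our drift inequality has a sharp constant and depends on $A$ and $M$, and we convert it into a bound on the variance of every action.

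**Experimental design.** Zanette et al. (2020) use Gaussian pseudo-rewards, with covariance proportional to the inverse design matrix, as a tractable relaxation of G-optimal design in reward-free RL. This is the closest precedent for the procedure we analyze. Barycentric spanners can be computed by linear optimization and lose a factor $O(d)$ (Awerbuch & Kleinberg, 2008). Liu et al. (2026) extend Wynn's convergence theorem to LinUCB with small gaps. We know of no earlier sharp efficiency formula, or example of non-convergence, for designs generated by Gaussian bonuses.

**Convex geometry and games.** The scale $d/\log d$ is familiar from oracle approximation of convex bodies, and Proposition 4 adapts the hidden-spike argument of Brieden et al. (2001). Lemma 11 uses the B-theorem of Cordero-Erausquin et al. (2004) in the manner of Bobkov (2011). The cycle behind Theorem 5 goes back to Shapley (1964). Our contribution there is to realize it with a bonus.

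## 2 Preliminaries

Let $d\ge2$. The action set $\mathcal A$ is a fixed compact subset of the unit ball that spans $\mathbb R^d$ and has at most $A\in[d,\infty]$ elements. For $\lambda\ge1$ and played actions $x_1,x_2,\dots$, write
$$\Sigma_t=\lambda I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \sigma_t(x)^2=x^\top\Sigma_t^{-1}x.$$
Re-randomized ACB fits $M$ regressors to fresh standard Gaussian targets in each round. Given the past, their weights $w_t^{(1)},\dots,w_t^{(M)}$ are independent $\mathcal N(0,\Sigma_t^{-1})$ vectors. *Reward-free ACB* plays
$$x_t\in\arg\max_{x\in\mathcal A}\ \max_{j\le M}|\langle x,w_t^{(j)}\rangle|.$$
We measure exploration by the *coverage ratio*
$$\rho_t=\frac td\,\max_{x\in\mathcal A}\sigma_t(x)^2,$$
whose normalization comes from the following benchmark.

**Theorem 1** (Kiefer & Wolfowitz, 1960). *Among the nonsingular second moment matrices $V$ of distributions on $\mathcal A$, the minimum of $\max_{x\in\mathcal A}x^\top V^{-1}x$ is $d$.*

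Hence $\liminf\rho_t\ge1$ for every sequence of actions. The ratio $\rho_t$ is the factor by which an agent needs more samples than the optimal design to reach the same worst-case variance. Let $\kappa(d,A,M)$ be the smallest number such that reward-free ACB has $\limsup_t\rho_t\le\kappa(d,A,M)$ almost surely on every such action set.

Two Gaussian quantities recur. For $\gamma\sim\mathcal N(0,I_M)$, define $q_p$ by $\Pr(\|\gamma\|_\infty>q_p)=p$, and put
$$L=\min\Big\{2\log(AM)+2,\ \big(\sqrt d+\sqrt{2\log M+2}\big)^2\Big\}.$$
Unless stated otherwise, $c$ and $C$ denote positive universal constants. For $p\le1/2$ we have $p/M\le\Pr(|\gamma_1|>q_p)\le2p/M$. Therefore
$$q_p^2\ge c\log(M/p),\qquad q_p^2=(2+o(1))\log(M/p)\ \text{ as }M/p\to\infty. \tag{1}$$

## 3 The design generated by an anti-concentrated bonus

**Theorem 2** (Worst-case coverage).

*(a) If $d\to\infty$, $A\ge d$ and $\log A=o(d)$, then for any sequence of ensemble sizes,*
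$$\kappa(d,A,M)=(1+o(1))\frac{\log(AM)}{\log(dM\log A)}.$$

*(b) If $d\to\infty$ and $\log M=o(d)$, then*
$$\kappa(d,\infty,M)=(1+o(1))\frac{d}{2\log(d^2M)}.$$

*(c) For all $d,A,M$, up to universal constant factors,*
$$\kappa(d,A,M)\asymp1+\frac{\min\{\log A,d\}}{\log(dM)}.$$

The lower bounds hold for $\liminf\rho_t$, so they describe a permanent loss. Larger ensembles help, but slowly. With $d^2$ actions, one regressor gives ratio $2$, while $d$ regressors give $3/2$, and reaching $1.1$ takes $d^{9+o(1)}$.

The upper bounds follow from a finite-time statement.

**Theorem 3** (Finite-time coverage). *Let $p,\varepsilon,\delta\in(0,1/2]$ and $\ell=\log(T/\delta)$. If*
$$T\ge C\varepsilon^{-3}\ell\,\Big(dL(M+\ell)+\frac{\min\{\log A,d\}}p\Big),$$
*then with probability at least $1-\delta$, reward-free ACB satisfies*
$$\rho_T\le\max\Big\{(1+\varepsilon)\frac L{q_p^2},\ \frac C{\varepsilon^3pd}\Big\}.$$

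The proof, in Appendix A, has two parts. First, the expected winning score is at most about $\sqrt{dL/t}$. Second, an action whose width exceeds this score divided by $q_p$ pulls the agent in its own direction in a fraction of order $p$ of the rounds. Neither part requires the design to converge.

The loss cannot be avoided by another method with the same access to the actions.

**Proposition 4** (Oracle lower bound). *Let $A\ge6d^2$, $T\ge\lambda d^2$ and $Q\ge2$. Suppose a randomized algorithm accesses $\mathcal A$ only through $Q$ calls to $w\mapsto\arg\max_{x\in\mathcal A}|\langle x,w\rangle|$, and plays only returned actions. Then on some set of at most $A$ actions, with probability at least $1/2$,*
$$\rho_T\ge c\,\frac{\min\{\log A,d\}}{\log Q}.$$

ACB makes $Q=MT$ calls. At the horizons $T=\mathrm{poly}(d,M)$ allowed by Theorem 3, it is therefore optimal up to a constant.

With the exact bonus, $\Sigma_t/t$ ascends the strictly concave function $\log\det$ and converges to its maximizer. ACB can behave quite differently.

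**Theorem 5** (Non-convergence). *For every $M\ge1$ and $\delta>0$, there are a dimension $d$ and a finite action set such that, with $\lambda=1$, the sequence $\Sigma_t/t$ fails to converge with probability at least $1-\delta$.*

The construction, in Appendix C, separates the score of an action from the information it collects. Each action has a dense part and two sparse parts, all of comparable norm. The dense part dominates the winning score, while all three parts contribute comparably to $\Sigma_t$. Exploring one block of coordinates can then leave the next block as the least explored, in a cycle.

## 4 Extending the analysis to rewards

Now let the rewards be $\langle x_t,\theta^*\rangle$ plus conditionally $1$-subgaussian noise, with $\|\theta^*\|\le1$ and $\lambda=1$. ACB maximizes $\langle x,\hat\theta_t\rangle+\beta\max_j|\langle x,w_t^{(j)}\rangle|$, where $\hat\theta_t$ is the ridge estimate. Its regret is $R(T)=\sum_{t\le T}\langle x^*-x_t,\theta^*\rangle$, where $x^*$ is an optimal action.

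**Theorem 6** (Regret with rare optimism). *Let $T\ge2$, $\bar\beta=1+\sqrt{2\log T+d\log(1+T/d)}$ and $\beta=2\bar\beta/q_{1/d}$. For every $M\ge1$, re-randomized ACB with fixed actions satisfies*
$$\mathbb E R(T)\le C\,d\sqrt T\,\log T\ \sqrt{1+\frac{\min\{\log A,d\}}{\log(dM)}}.$$

For $A=\mathrm{poly}(d)$, this is the usual LinUCB bound up to a constant, even with one regressor. It answers, in expectation and in this regime, the question of Ash et al. about removing $\log A$. The statement concerns ACB itself; the staged algorithm of Gopalan (2026) has a smaller regret bound. The proof is in Appendix A.3.

## 5 Conclusion

For worst-case coverage, ensemble size enters only through $\log(AM)$ and $\log(dM)$. One regressor is already optimal in order among oracle-efficient methods, and no finite ensemble restores the convergence of the exact bonus on all action sets.

Our results assume fixed features, exact least squares and re-randomized targets. They do not cover incremental targets or the deep variant, where larger ensembles may help for other reasons. The non-convergent example uses exponentially many actions, and we do not know whether polynomially many suffice.

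## A Proofs of upper bounds

We analyze a single round in whitened coordinates, conditionally on the past, with the following notation.

- $\mathcal B=\Sigma_t^{-1/2}\mathcal A$ is the whitened action set, and $R=\max_{x\in\mathcal B}\|x\|\le1$.
- $G=(g_1,\dots,g_M)$ is a standard Gaussian $d\times M$ matrix, and $h(G)=\max_{x\in\mathcal B}\|G^\top x\|_\infty$.
- $\Phi_t=\mathbb E h(G)$ is the expected winning score.
- $X=\pm\Sigma_t^{-1/2}x_t$ is the whitened played action. In the reward-free case, we choose the sign and the index $J$ so that $h(G)=\langle X,g_J\rangle$.

The function $h$ is convex and Lipschitz, and $\nabla h(G)=Xe_J^\top$ almost surely. When several rounds are involved, $\mathbb E_t$ denotes expectation given the past.

### A.1 Useful lemmas

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011):
$$\sum_{t\le T}\sigma_t(x_t)^2\le2d\log(1+T/d).\tag{2}$$
We also use that adapted variables $\xi_t\in[0,1]$ satisfy, over any fixed interval of rounds and with probability at least $1-\delta$,
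$$\sum\xi_t\ge(1-\varepsilon)\sum\mathbb E_t\xi_t-\varepsilon^{-1}\log(1/\delta).\tag{3}$$
This follows from Markov's inequality and $\mathbb E_te^{-\varepsilon\xi_t}\le\exp(-\varepsilon(1-\varepsilon)\mathbb E_t\xi_t)$.

**Lemma 7** (Cost of selection). *For any fixed matrix $D$ and any random $X\in\pm\mathcal B$,*
$$\mathbb E\|G^\top DX\|_\infty\le\sqrt{L\,\mathbb E\|DX\|^2}.$$

*Proof.* Let $W$ be the supremum of $|\langle Dx,g_j\rangle|/\|Dx\|$ over $j\le M$ and $x\in\mathcal B$ with $Dx\neq0$. By Cauchy–Schwarz, it suffices to show $\mathbb EW^2\le L$. Integrating $\Pr(W^2>s)\le\min\{1,AMe^{-s/2}\}$ gives the first term in $L$. For the second, use $W\le\sqrt d+\max_j(\|g_j\|-\sqrt d)_+$, where the square of the maximum has tail at most $Me^{-s/2}$. ∎

**Lemma 8** (Alignment). *For reward-free ACB, the matrix $B=\mathbb E[Xg_J^\top]$ is symmetric positive semidefinite, and $\mathbb E[X^\top BX]\ge\Phi_t^3/(dL)$.*

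*Proof.* By Gaussian integration by parts, $B$ is the sum over $j$ of the Hessians at zero of the smooth convex functions $y\mapsto\mathbb Eh(G+ye_j^\top)$. This proves the first claim.

Work in an orthonormal eigenbasis of $B$, with eigenvalues $b_i$, and put $s_i=\mathbb EX_i^2$. Indices with $s_i=0$ have $b_i=0$ and can be omitted. Lemma 7 with $D=\mathrm{diag}(b_i/s_i)$ gives
$$\sum_i b_i^2/s_i=\mathbb E\langle DX,g_J\rangle\le\Big(L\sum_ib_i^2/s_i\Big)^{1/2},$$
so $\sum_ib_i^2/s_i\le L$. By Hölder's inequality,
$$\Phi_t=\sum_ib_i=\sum_i(b_is_i)^{1/3}(b_i^2/s_i)^{1/3}\le\big(\mathbb E[X^\top BX]\big)^{1/3}L^{1/3}d^{1/3}.\qquad∎$$

**Lemma 9** (Drift of the winning score). *For reward-free ACB, $0\le\Phi_{t+1}^{-2}-\Phi_t^{-2}\le\pi/2$. If $\varepsilon\in(0,1/2]$ and $\Phi_t^2\le c\varepsilon/(M+\log(dL/\varepsilon))$, then*
$$\mathbb E_t[\Phi_{t+1}^{-2}-\Phi_t^{-2}]\ge\frac{1-\varepsilon}{dL}.$$

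*Proof.* Considering only the longest action gives $R\le\sqrt{\pi/2}\,\Phi_t$.

Fix a possible value $y=\sqrt r\,u$ of the whitened played action, with $\|u\|=1$ and $r\le R^2$. Decompose $G=G'+u\gamma^\top$, where $\gamma=G^\top u$ is independent of $G'$. Define
$$\bar h(\gamma)=\mathbb E_{G'}h(G'+u\gamma^\top),\qquad f(s)=\mathbb E\bar h(s\gamma).$$
The next covariance is $(I+yy^\top)^{-1}$. Hence $\Phi_t=f(1)$ and $\Phi_{t+1}=f(s_0)$, where $s_0=(1+r)^{-1/2}$. This covariance lies between $s_0^2I$ and $I$, so Jensen's inequality gives $s_0\Phi_t\le\Phi_{t+1}\le\Phi_t$. The increment of $\Phi_t^{-2}$ therefore lies in $[0,r/\Phi_t^2]\subseteq[0,\pi/2]$.

The function $\bar h$ is even, convex and $R$-Lipschitz. Thus $\psi(\gamma)=\langle\nabla\bar h(\gamma),\gamma\rangle$ lies in $[0,R\|\gamma\|]$. Moreover,
$$f'(s)=s^{-1}\mathbb E\psi(s\gamma),\qquad f'(1)=\mathbb E\langle\nabla h(G),u\gamma^\top\rangle=u^\top Bu.$$
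For $s\in[s_0,1]$, the density of $\mathcal N(0,s^2I_M)$ relative to $\mathcal N(0,I_M)$ is at least $e^{-r\|\gamma\|^2/2}$. For any $K>0$, it follows that
$$f'(s)\ge e^{-rK/2}\,u^\top Bu-R\eta,\qquad\text{where }\ \eta=\mathbb E\big[\|\gamma\|\mathbf 1\{\|\gamma\|^2>K\}\big]\le\sqrt{M2^{M/2}e^{-K/4}}.$$

Choose $K=C(M+\log(dL/\varepsilon))$ so that $\eta\le\varepsilon/(4dL)$. For small enough $c$, the hypothesis gives $(1-r)e^{-rK/2}\ge1-\varepsilon/2$. Integrating over $[s_0,1]$, and using $r(1-r)/2\le1-s_0\le r/2$, we obtain
$$\Phi_t-\Phi_{t+1}\ge\tfrac12(1-\varepsilon/2)\,y^\top By-\tfrac12R^3\eta.$$
Finally, $\Phi_{t+1}^{-2}-\Phi_t^{-2}\ge2(\Phi_t-\Phi_{t+1})/\Phi_t^3$ and $R^3\le2\Phi_t^3$. Average over $y=X$ and apply Lemma 8. ∎

**Lemma 10** (Rare optimism). *Let $\mu:\mathcal B\to\mathbb R$ be continuous, and let $X$ attain $\mathcal I(G)=\max_{x\in\mathcal B}\{\mu(x)+\|G^\top x\|_\infty\}$. For every nonzero $x\in\mathcal B$,*
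$$\mathbb E\min\Big\{1,\frac{\langle X,x\rangle^2}{\|x\|^4}\Big\}\ge p\Big(1-\frac{\mathbb E\mathcal I(G)-\mu(x)}{q_p\|x\|}\Big)_+^2.$$
*If $\mu=0$, this also holds for nonzero $x\in\mathrm{conv}(\pm\mathcal B)$.*

*Proof.* Put $u=x/\|x\|$ and decompose $G=G'+u\gamma^\top$ as above. Then
$$\mu(x)+\|x\|\,\|\gamma\|_\infty\le\mathcal I(G)\le\mathcal I(G')+|\langle X,u\rangle|\,\|\gamma\|_\infty.$$
Since $\mathcal I(G')\ge\mu(x)$, on the event $\|\gamma\|_\infty>q_p$ we get
$$\frac{|\langle X,u\rangle|}{\|x\|}\ge\Big(1-\frac{\mathcal I(G')-\mu(x)}{q_p\|x\|}\Big)_+,$$
and the right side is at most one. The event has probability $p$ and is independent of $G'$. Square and apply Jensen's inequality over $G'$. To finish, note that $\mathbb E\mathcal I(G')\le\mathbb E\mathcal I(G)$ because $\mathcal I$ is convex. ∎

### A.2 Coverage bounds

*Proof of Theorem 3.* After rescaling $\varepsilon$, it suffices to prove the claim for small $\varepsilon$, with $1+C\varepsilon$ in place of $1+\varepsilon$. The assumption on $T$ implies $\log(dL/\varepsilon)\le\ell$. Put $t_0=\lceil\varepsilon T\rceil$ and $t_1=T-t_0$. Each of the following steps fails with probability at most $\delta/3$.

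*Rounds up to $t_0$.* Lemma 7 gives $\Phi_t^2\le L\,\mathbb E_t\sigma_t(x_t)^2$. Combining (2), (3) with parameter $1/2$, and the monotonicity of $\Phi_t$ gives $t_0\Phi_{t_0}^2\le CdL\ell$. By the assumption on $T$, the hypothesis of Lemma 9 then holds for all $t\ge t_0$.

*Rounds from $t_0$ to $t_1$.* Apply (3) to $\xi_t=\frac2\pi(\Phi_{t+1}^{-2}-\Phi_t^{-2})$. By Lemma 9,
$$\Phi_{t_1}^{-2}\ge(1-\varepsilon)^2\,\frac{t_1-t_0}{dL}-\frac{C\ell}\varepsilon\ge(1-C\varepsilon)\frac T{dL}.\tag{4}$$

*Rounds from $t_1$ to $T$.* Let $\mathcal K=\mathrm{conv}(\pm\mathcal A)$. Let $\mathcal P$ be the smaller of two sets: $\mathcal A$, and a minimal $\varepsilon$-net of $\mathcal K$ in the norm with unit ball $\mathcal K$. Then
$$|\mathcal P|\le\min\{A,(3/\varepsilon)^d\},\qquad\max_{\mathcal A}\sigma_T\le(1-\varepsilon)^{-1}\max_{\mathcal P}\sigma_T.$$
For nonzero $x\in\mathcal P$, put $\xi_t=\min\{1,(x_t^\top\Sigma_t^{-1}x)^2/\sigma_t(x)^4\}$. The Sherman–Morrison formula and $\sigma_t(x_t)\le1$ give
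$$\sigma_{t+1}(x)^{-2}-\sigma_t(x)^{-2}\ge\xi_t/2.$$
Apply (3), with parameter $1/2$, simultaneously for all these $x$.

Suppose that $\sigma_T(x)>\Phi_{t_1}/((1-\varepsilon)q_p)$. Both $\sigma_t(x)$ and $\Phi_t$ are nonincreasing, so Lemma 10 gives $\mathbb E_t\xi_t\ge p\varepsilon^2$ for all $t\in[t_1,T)$. Hence
$$\sigma_T(x)^{-2}\ge\frac{p\varepsilon^3T}4-\log\frac{3|\mathcal P|}\delta\ge\frac{p\varepsilon^3T}8.$$
Every $x\in\mathcal P$ therefore satisfies
$$\sigma_T(x)^2\le\max\Big\{\frac{\Phi_{t_1}^2}{(1-\varepsilon)^2q_p^2},\ \frac8{p\varepsilon^3T}\Big\}.$$
Substituting (4) completes the proof. ∎

*Proof of the upper bounds in Theorem 2.* Taking $\delta=T^{-2}$, the Borel–Cantelli lemma shows that the bound of Theorem 3 holds almost surely for $\limsup\rho_t$.

For (a) and (b), let $\kappa_0$ be the claimed leading term, and take $p=\log d/(d\kappa_0)$. Since $\kappa_0\ge1-o(1)$, we have $p\to0$. For fixed $\varepsilon$, the second term in Theorem 3 is $o(\kappa_0)$.

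In (a), $L\le(2+o(1))\log(AM)$. Since $\kappa_0\ge\log A/\log(dM\log A)$, we also have $\log(M/p)\ge(1-o(1))\log(dM\log A)$. In (b), $L=(1+o(1))d$ and $\log(M/p)=(1-o(1))\log(d^2M)$. In both cases, (1) gives $L/q_p^2\le(1+o(1))\kappa_0$. Now let $\varepsilon\to0$.

For (c), take $p=1/d$ and $\varepsilon=1/2$. By (1),
$$\frac L{q_{1/d}^2}\le C\Big(1+\frac{\min\{\log A,d\}}{\log(dM)}\Big).\qquad∎\tag{5}$$

### A.3 Regret bound

*Proof of Theorem 6.* Call round $t$ *good* if $\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\bar\beta$. This is determined by the past. All rounds are good with probability at least $1-1/T$ (Abbasi-Yadkori et al., 2011, Theorem 2), so the other rounds contribute at most $2$ to the expected regret.

In Lemma 10, let $\mu$ be the estimated reward divided by $\beta$, so that $\beta\mathcal I(G)$ is the winning index. Put
$$\Delta_t=\langle x^*,\theta^*\rangle-\beta\,\mathbb E_t\mathcal I(G),\qquad s_t=\sigma_t(x^*).$$
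In a good round, $\Delta_t\le\langle x^*,\theta^*-\hat\theta_t\rangle\le\bar\beta s_t$, and Lemma 7 gives
$$\mathbb E_t\langle x^*-x_t,\theta^*\rangle\le\Delta_t+(\bar\beta+\beta\sqrt L)\sqrt{\mathbb E_t\sigma_t(x_t)^2}.$$

If $x^*=0$, then $\Delta_t\le0$ always. Otherwise, consider a good round with $\Delta_t>0$, and let $u$ be the whitened direction of $x^*$. Here $\mathbb E_t\mathcal I(G)$ exceeds the value of $\mu$ at the optimal action by at most $\bar\beta s_t/\beta=q_{1/d}s_t/2$. Lemma 10 gives $\mathbb E_t\langle X,u\rangle^2\ge s_t^2/(4d)$. Sherman–Morrison gives $s_{t+1}^{-1}\ge s_t^{-1}(1+\langle X,u\rangle^2/4)$, so
$$\mathbb E_t[s_{t+1}^{-1}-s_t^{-1}]\ge\frac{s_t}{16d}\ge\frac{\Delta_t}{16d\bar\beta}.$$

In every round, $s_t/\sqrt2\le s_{t+1}\le s_t$. For any $r>0$, the increments of $s_t^{-1}$ over rounds with $s_t\ge r$ therefore sum to at most $\sqrt2/r$. It follows that
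$$\mathbb E\sum_{t\text{ good}}(\Delta_t)_+\le\bar\beta\,\min_{r>0}\big(rT+16\sqrt2\,d/r\big)\le10\bar\beta\sqrt{dT}.$$
By Cauchy–Schwarz and (2),
$$\mathbb ER(T)\le2+10\bar\beta\sqrt{dT}+\bar\beta\Big(1+\frac{2\sqrt L}{q_{1/d}}\Big)\sqrt{2dT\log(1+T/d)}.$$
The claim follows from (5). ∎

## B Proofs of lower bounds

Call a compact set $\mathcal C$ of unit vectors in $\mathbb R^k$ *balanced* if it is invariant under all coordinate sign changes and under a transitive group of coordinate permutations. Write $h_{\mathcal C}(w)=\max_{x\in\mathcal C}|\langle x,w\rangle|$. Put $Z=\max_{j\le M}h_{\mathcal C}(g_j)$, where the $g_j$ are independent standard Gaussian vectors.

### B.1 Useful lemmas

The first lemma shows that no design suppresses the scores of a balanced set better than the isotropic one.

**Lemma 11.** *If $\mathcal C$ is balanced, $V\succ0$ and $\operatorname{tr}V\le k$, then for $g\sim\mathcal N(0,I_k)$ and all $z>0$,*
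$$\Pr\big(h_{\mathcal C}(V^{-1/2}g)\le z\big)\le\Pr\big(h_{\mathcal C}(g)\le z\big).$$

*Proof.* The B-theorem (Cordero-Erausquin et al., 2004) states that for an origin-symmetric convex set $\mathcal D$, the function $(a_1,\dots,a_k)\mapsto\Pr(g\in\mathrm{diag}(e^{a_i})\mathcal D)$ is log-concave. Take $\mathcal D=\{h_{\mathcal C}\le z\}$.

Since $\det V\le1$, we can write $V^{1/2}=\alpha e^H$, with $\alpha\le1$ and $H$ symmetric and traceless. By rotation invariance, $\phi(s)=\Pr(g\in e^{sH}\mathcal D)$ is log-concave. Its derivative at zero is $-\mathbb E[g^\top Hg\,\mathbf 1\{g\in\mathcal D\}]$. This vanishes, because balance makes $\mathbb E[gg^\top\mathbf 1\{g\in\mathcal D\}]$ a multiple of $I$. Hence $\Pr(g\in V^{1/2}\mathcal D)\le\phi(1)\le\phi(0)$. ∎

**Lemma 12** (A neglected action). *Let $\mathcal C\subset\mathbb R^k$ be balanced, with $k<d$, and let $\mathcal A=\mathcal C\cup\{e_{k+1},\dots,e_d\}$. If $z,\rho>0$ satisfy*
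$$\Pr(Z\le z)+M\exp\Big(-\frac{kz^2}{2d\rho}\Big)\le\frac1{d\rho},$$
*then reward-free ACB has $\liminf\rho_t\ge\rho$ almost surely.*

*Proof.* The matrix $\Sigma_t$ consists of a $k\times k$ block, of trace at most $s_t=\lambda k+t$, and a diagonal block. Apply Lemma 11 to each regressor. The best score in $\mathcal C$ then exceeds $z\sqrt{k/s_t}$, except with conditional probability at most $\Pr(Z\le z)$.

Put $n_t=(\Sigma_t)_{dd}$. The score of $e_d$ is distributed as $\|\gamma\|_\infty/\sqrt{n_t}$. By the hypothesis, whenever $n_t\ge s_t/(d\rho)$, the conditional probability of playing $e_d$ is at most $1/(d\rho)$.

Sum the plays of $e_d$ since the last round $\tau$ with $n_\tau<s_\tau/(d\rho)$, or since the start if there is none. The martingale part of this sum is $o(t)$ almost surely, uniformly over the starting point. Hence $n_t\le t/(d\rho)+o(t)$. The claim follows from $\rho_t\ge t/(dn_t)$. ∎

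**Lemma 13** (A large balanced set). *Suppose $a=\log(A/d)\to\infty$ and $a=o(d)$. There are balanced sets $\mathcal C\subset\mathbb R^k$, with $k<d$, $k=(1-o(1))d$ and $|\mathcal C|+d-k\le A$, such that for each fixed $\varepsilon\in(0,1/6)$,*
$$\Pr\big(Z^2\le2(1-4\varepsilon)\log(AM)\big)=d^{-\omega(1)}.$$

*Proof.* Set
$$n=\big\lfloor\min\{a,\sqrt{d/a}\}\big\rfloor,\qquad m=\Big\lfloor\frac a{\log 2n}\Big\rfloor,\qquad b=\Big\lfloor\frac{d-1}{mn}\Big\rfloor,\qquad k=bmn.$$
Eventually $mn\le\min\{a^2,\sqrt{da}\}$. Thus $n,m,b\to\infty$ and $k=(1-o(1))d$, and
$$\Lambda:=\log(Mbn^m)=(1-o(1))\log(AM).$$

Divide the coordinates into $b$ blocks, each consisting of $m$ groups of size $n$. An element of $\mathcal C$ is supported on one block and has exactly one nonzero entry, equal to $\pm m^{-1/2}$, in each group of that block. This set is balanced. Its size is $b(2n)^m\le bA/d$, which gives $|\mathcal C|+d-k\le A$.

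The variable $Z$ is the maximum of $Mb$ independent copies of $Y=m^{-1/2}\sum_{i\le m}\zeta_i$, where the $\zeta_i$ are independent maxima of $n$ absolute standard Gaussians. Put $z^2=2(1-\varepsilon)\Lambda$ and $\alpha=\Pr(|\gamma_1|>z/\sqrt m)$.

Suppose first that $n\alpha\le1$. Then $\Pr(\zeta_i>z/\sqrt m)\ge n\alpha/2$. Also $\alpha\ge c_\varepsilon e^{-(1+\varepsilon)z^2/(2m)}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. Since $m\le\Lambda/\log n=o(\Lambda)$, for large $d$,
$$Mb\Pr(Y>z)\ge(c_\varepsilon/2)^me^{\varepsilon^2\Lambda}\ge e^{\varepsilon^2\Lambda/2}.$$
Hence $\Pr(Z\le z)\le\exp(-e^{\varepsilon^2\Lambda/2})$.

Suppose instead that $n\alpha>1$. Then $z^2<2m\log n$, so $\mathbb EY\ge(1-o(1))z$. The variable $Y$ is a $1$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and independence give $\Pr(Z\le(1-\varepsilon)z)\le\exp(-b\varepsilon^2z^2/8)$ for large $d$.

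Both bounds are $d^{-\omega(1)}$, and eventually $(1-\varepsilon)^2z^2\ge2(1-4\varepsilon)\log(AM)$. ∎

### B.2 Coverage bounds

*Proof of the lower bounds in Theorem 2.* (a) Along any subsequence on which $A/d$ is bounded, the claimed value tends to $1$, and Theorem 1 suffices. We may therefore assume $A/d\to\infty$. Use the set of Lemma 13, with
$$z^2=2(1-4\varepsilon)\log(AM),\qquad\rho=(1-6\varepsilon)\frac{\log(AM)}{\log(dM\log A)}.$$
For large $d$, we have $kz^2/(2d\rho)\ge(1+\varepsilon)\log(dM\log A)$. The left side in Lemma 12 is then at most $d^{-\omega(1)}+(d\log A)^{-1-\varepsilon}$. This is below $1/(d\rho)$, because $\rho\le\log A\le d$. Let $\varepsilon\to0$.

(b) Let $\mathcal C$ be the unit sphere of $\mathbb R^{d-1}$, with $z^2=(1-4\varepsilon)d$ and $\rho=(1-6\varepsilon)d/(2\log(d^2M))$. For large $d$, the left side in Lemma 12 is at most $e^{-c_\varepsilon d}+d^{-2-2\varepsilon}\le1/(d\rho)$. Again let $\varepsilon\to0$.

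(c) There are constants $c_0,d_0$ such that half the leading term in (a) is a lower bound for all $M$, whenever $d\ge d_0$ and $d\le A\le e^{c_0d}$. Otherwise a sequence of counterexamples would contradict (a). Taking $c_0\le1$, the denominator is at most $2\log(dM)$ in this range. The remaining cases follow from monotonicity in $A$ and from $\kappa\ge1$. ∎

*Proof of Proposition 4.* Let $m=\min\{d,\lfloor\log_5((A-1)/d)\rfloor\}$, so that $m\ge c\min\{\log A,d\}$. Split the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$. Let $\mathcal C$ be a union of $1/2$-nets of the unit spheres of these blocks, each with at most $5^m$ points. Then $|\mathcal C|\le A-1$, and $h_{\mathcal C}(w)\ge\sqrt{m/(8d)}$ for every unit vector $w$.

Draw $u$ uniformly from the unit sphere, put $r^2=m/(16\log(20Q))$, and let $\mathcal A=d^{-1/2}(\mathcal C\cup\{ru\})$. First run the algorithm on $d^{-1/2}\mathcal C$. This run is independent of $u$. Since $\Pr(|\langle u,w\rangle|\ge s)\le2e^{-ds^2/2}$ for unit $w$, the extra action changes none of the $Q$ answers with probability at least $0.9$.

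In the same run, Markov's inequality gives $u^\top\Sigma_Tu\le\lambda+10T/d^2\le11T/d^2$ with probability at least $0.9$. On both events, the run on $\mathcal A$ has
$$\rho_T\ge\frac Td\cdot\frac{r^2}{d\,u^\top\Sigma_Tu}\ge\frac{r^2}{11}.$$
Averaging over $u$ yields a fixed action set with the required property. ∎

## C Proof of non-convergence

Let $d=3n$, with three blocks of $n$ coordinates indexed modulo $3$. For $v\in\mathbb R^3$, let $D(v)$ be the block-diagonal matrix equal to $v_iI_n$ on block $i$. Put
$$c^1=(2,1,9),\qquad c^2=(9,2,1),\qquad c^3=(1,9,2),\qquad\mathcal S=\mathrm{conv}\{c^1,c^2,c^3\}.$$
The action set is the union of three families. Family $k$ contains all vectors whose block $k$ lies in $\{\pm\sqrt2\}^n$ and whose block $i$, for each $i\ne k$, lies in $\{\pm\sqrt{nc^k_i}\,e_l:l\le n\}$.

We start from $\Sigma_1=\lambda_0D(c^1)$, with $\lambda_0$ large. Reward-free ACB commutes with invertible linear maps. Multiplying all actions by $\Sigma_1^{-1/2}$ therefore gives an equivalent instance with $\lambda=1$, which lies in the unit ball once $\lambda_0\ge12n$.

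Let $\mathcal G$ be the group of signed permutations within blocks. It preserves each family. Averaging a symmetric matrix over conjugation by $\mathcal G$ is the orthogonal projection $\Pi$ onto the matrices $D(v)$, and $\Pi(xx^\top)=D(c^k)$ for $x$ in family $k$. We can thus write
$$V_t:=\frac{\Sigma_t}{\lambda_0+t-1}=D(v^t)+H_t,\qquad v^t\in\mathcal S,\quad\Pi H_t=0,\quad H_1=0.$$

For regressors $w_1,\dots,w_M\sim\mathcal N(0,V^{-1})$, let $p_k(V)$ be the probability that family $k$ wins, and let $F(V)=\mathbb E[xx^\top]$ for the winner $x$. These functions are smooth on $V\succ0$ and unchanged by rescaling $V$. Matrix norms and inner products below are Frobenius, and constants may depend on $n$ and $M$.

### C.1 Useful lemmas

**Lemma 14** (The least explored block wins). *For $n$ large enough, there is $\varepsilon>0$ with the following property. If $v\in\mathcal S$, $\|H\|\le\varepsilon$ and $v_k\ge\min_iv_i+\frac1{10}$, then $p_k(D(v)+H)\le\frac1{20}$.*

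*Proof.* Take $H=0$. Under one regressor, the best score in family $k$ is
$$\sqrt{2/v_k}\,\|g^{(k)}\|_1+\sum_{i\ne k}\sqrt{nc_i^k/v_i}\,\|g^{(i)}\|_\infty,$$
where the $g^{(i)}$ are standard Gaussian vectors in $\mathbb R^n$. Divided by $n$, this tends in probability to $2/\sqrt{\pi v_k}$, uniformly on $\mathcal S\subset[1,9]^3$. Since $M$ is fixed, the claim holds with $1/40$ for large $n$. Uniform continuity extends it, with $1/20$, to small $H$. ∎

**Lemma 15** (Blocks stay nearly isotropic). *After decreasing $\varepsilon$, we have $\langle H,F(D(v)+H)\rangle\le\|H\|^2$ for all $v\in\mathcal S$ and all symmetric $H$ with $\Pi H=0$ and $\|H\|\le\varepsilon$.*

*Proof.* Write $D=D(v)$. By symmetry, $\langle H,F(D)\rangle=0$. Differentiating the Gaussian density, and using $\operatorname{tr}(D^{-1}H)=0$, gives
$$\frac{d}{ds}\Big|_{s=0}\langle H,F(D+sH)\rangle=-\frac12\sum_{j\le M}\mathbb E\big[(x^\top Hx)(w_j^\top Hw_j)\big].\tag{6}$$
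We show that this is nonpositive.

Applying independent uniform elements of $\mathcal G$ to the regressors preserves their law and the winning index $J$. The winner $x$ transforms with $w=w_J$. Terms with $j\ne J$ therefore average to zero, since $\Pi H=0$.

For $j=J$, choose the sign of $x$ so that $\langle x,w\rangle>0$. Optimality of $x$ within its $\mathcal G$-orbit implies $x_lw_l\ge0$ for all coordinates $l$. It also implies $(x_l^2-x_{l'}^2)(w_l^2-w_{l'}^2)\ge0$ for $l,l'$ in the same block. Averaging $(x^\top Hx)(w^\top Hw)$ over sign changes gives
$$\Big(\sum_lH_{ll}x_l^2\Big)\Big(\sum_lH_{ll}w_l^2\Big)+4\sum_{l<l'}H_{ll'}^2\,x_lw_l\,x_{l'}w_{l'}.$$
The second term is nonnegative. Each diagonal block of $H$ is traceless, so averaging the first term over permutations within blocks gives
$$\sum_{\text{blocks }P}\frac{\sum_{l\in P}H_{ll}^2}{n(n-1)}\sum_{\substack{l,l'\in P\\ l<l'}}(x_l^2-x_{l'}^2)(w_l^2-w_{l'}^2)\ \ge\ 0.$$

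Thus (6) is nonpositive. By Taylor's theorem, $\langle H,F(D+H)\rangle\le C\|H\|^3$ for small $H$, uniformly on $\mathcal S$. ∎

Define $U(v)=\min_k\big(v_k-\tfrac1{10}v_{k+1}\big)$. The condition $U\le3$ excludes the centre $(4,4,4)$ of $\mathcal S$.

**Lemma 16.** *If $v\in\mathcal S$, $U(v)\le3$, and $k$ attains the minimum in $U(v)$, then $v_{k+1}\ge v_k+\frac1{10}$.*

*Proof.* Suppose not. Then $0.9v_k<3.01$, so $v_k<3.35$ and $v_{k+1}<3.45$. The coordinates sum to $12$, so $v_{k+2}>5.2$. Minimality of $k$ gives $v_{k+1}-v_k\ge(v_{k+2}-v_{k+1})/10>0.17$, a contradiction. ∎

### C.2 Proof of Theorem 5

Let $\tau$ be the first round with $\|H_t\|>\varepsilon$ or $U(v^t)>3$. We first show that $\Pr(\tau<\infty)\to0$ as $\lambda_0\to\infty$.

With $\alpha_t=1/(\lambda_0+t)$, we have $H_{t+1}=H_t+\alpha_t\big((\mathrm{Id}-\Pi)(x_tx_t^\top)-H_t\big)$. For $t<\tau$, Lemma 15 gives
$$\mathbb E_t\|H_{t+1}\|^2\le\|H_t\|^2+C\alpha_t^2.$$
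By optional stopping, $\Pr(\tau<\infty,\ \|H_\tau\|>\varepsilon)\le C/(\lambda_0\varepsilon^2)$.

Next put $Y_t=(\lambda_0+t-1)U(v^t)$, so that $Y_1=\lambda_0/10$. If $k$ attains the minimum in $U(v^t)$, then
$$Y_{t+1}-Y_t\le2+7\cdot\mathbf 1\{\text{family }k+1\text{ is played in round }t\}.$$
For $t<\tau$, Lemmas 14 and 16 bound the conditional mean of the right side by $2.35$. To have $\tau=t$ and $U(v^t)>3$, a stopped martingale with increments bounded by $7$ must therefore exceed $0.65(\lambda_0+t-1)$. By Azuma's inequality and a sum over $t$, this has total probability at most $Ce^{-c\lambda_0}$. Choose $\lambda_0$ so that $\Pr(\tau<\infty)\le\delta$.

Now suppose that $\tau=\infty$ and that $V_t$ converges to some $V=D(v)+H$. Then $\|H\|\le\varepsilon$ and $U(v)\le3$. Outside a null set, the martingale law of large numbers and the continuity of $p_k$ show that family $k$ has limiting frequency $p_k=p_k(V)$. Hence $v=\sum_kp_kc^k$.

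By Lemmas 14 and 16, some $p_k$ is at most $1/20$. For any such $k$,
$$v_{k+1}-v_{k+2}=p_{k+1}+7p_{k+2}-8p_k\ge1-9p_k>\tfrac1{10},$$
so Lemma 14 gives $p_{k+1}\le1/20$ as well. All three probabilities are then at most $1/20$, although they sum to one.

Thus $V_t$, and with it $\Sigma_t/t$, almost surely fails to converge on the event $\{\tau=\infty\}$. ∎
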